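\documentclass[aps,prl,preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\KK}{\mathcal K}
\newcommand{\NN}{\mathcal N}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Three phases of the joint eigenvalue law\\ for a folded Gaussian time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
One stationary Gaussian time series with temporal correlation $d_t$ is cut into $N$ consecutive blocks of length $L$, and a Wishart matrix is formed from the blocks. We compare the joint law of all its eigenvalues with the law obtained from independent blocks. When the spectral density is continuous and positive and $\sum_{t\ge1}td_t^2<\infty$, the total variation distance between the two laws tends to zero as $L,N\to\infty$. For the power decay $d_t=(1+t)^{-\gamma}$ and $L/N\to Q\in(0,\infty)$, there are three phases. When $\gamma\ge1$, the distance tends to zero. When $1/2<\gamma<1$, the laws are mutually contiguous, and the distance has an explicit limit in $(0,1)$ that is determined by the top eigenvalues. When $\gamma\le1/2$, the laws are asymptotically singular. The last two phases also hold for fractional Gaussian noise with Hurst index $H>1/2$, where $\gamma=2-2H$. The limiting overlap of the two laws is an order parameter. At $\gamma=1/2$ it has critical exponent $1/2$, with a logarithmic correction.
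\end{abstract}

\maketitle

\section{I. Introduction}

Eigenvalues of Wishart matrices are used in finance, wireless communication and statistics to decide whether data contain more than noise. The reference results, beginning with the Marchenko--Pastur distribution (MPD) \cite{MP}, assume many independent samples. Often only one long record is available, and its consecutive blocks are used as the samples.

In \cite{HK}, Hisakado and Kaneko folded the returns of one financial product in this way. They computed moments of the resulting deformed MPD. For correlations that decay as $t^{-\gamma}$ they found that the second moment diverges for $\gamma\le1/2$, and they left the theory of this transition as an open problem. Their calculation treats the blocks as independent. The blocks are not independent, because the end of one block is adjacent to the beginning of the next, however long the blocks are.

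In this article we ask whether the eigenvalues, taken all together, can detect this dependence. For the Gaussian series described below, we show that they cannot when the memory is short, and we classify the power decay case. Table \ref{tab} gives the classification. The point $\gamma=1/2$ found in \cite{HK} is exactly the point where the dependence becomes detectable with vanishing error probability.

\begin{table}[h]
\centering
\caption{Joint eigenvalue law of a folded Gaussian series with $d_t=(1+t)^{-\gamma}$, compared with that of independent blocks, for $L/N\to Q\in(0,\infty)$.}
\begin{tabular}{|c||c|c|}\hline
power index & limit of the total variation distance & relation of the laws\\ \hline\hline
$\gamma\ge1$ & $0$ & asymptotically equal\\ \hline
$1/2<\gamma<1$ & explicit, in $(0,1)$ & mutually contiguous\\ \hline
$0<\gamma\le1/2$ & $1$ & asymptotically singular\\ \hline
\end{tabular}
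\label{tab}
\end{table}

The folded model was studied in \cite{PS} for linear processes and in \cite{Ban} for functionals of mixing processes. These works identify the limiting eigenvalue density. Much more is known for independent blocks. The Tracy--Widom law was proved in \cite{LS,KY} and was recently extended to nonlinear data in \cite{MFM}. For long memory, the limiting density was obtained in \cite{MPe} and the top eigenvalues were analyzed in \cite{MNT,Tian}. Convergence in total variation transfers every distributional limit theorem for the eigenvalues of the independent Gaussian model to the folded model, on all scales at once.

Total variation was used in \cite{BDER,JL} to compare Wishart matrices with Gaussian matrices when one dimension is much smaller than the other. In such a regime, a change of behavior at $H=3/4$ was found in \cite{NZ}. Contiguity of eigenvalue laws was studied for spiked models in \cite{OMH}. The values $\gamma=1/2$ and $\gamma=1$ also appear in \cite{HK2}, for Wigner-type matrices with independent rows. To our knowledge, the joint eigenvalue law of the folded model has not been compared with the Wishart law before.

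Section II defines the model and states the results. Section III proves a comparison inequality, which uses the invariance of the eigenvalues under rotations of the columns and of the rows. Section IV proves the convergence in total variation. Section V treats the other two phases and the critical exponent, and Section VI concludes. Three auxiliary lemmas are proved in the Appendices.

\section{II. Folded time series and random matrix}

Let $X_t$ be a real centered stationary Gaussian series with $d_t=\operatorname{Cov}(X_s,X_{s+t})$ and $d_0=1$. Its spectral density is $f(\theta)=\sum_td_te^{it\theta}$. We fold the series into the $L\times N$ matrix
\[
A_{jb}=X_{(b-1)L+j},\qquad 0\le j<L,\quad 1\le b\le N .
\]
Let $\PP$ be the joint law of the eigenvalues $x_1\ge\dots\ge x_N$ of $C=A^TA/L$.

For a real even function $w$ with Fourier coefficients $\hat w_t$, let $T_n(w)=(\hat w_{j-k})$ be its $n\times n$ Toeplitz matrix. Each column of $A$ has covariance $T=T_L(f)$. Let $\PP_0$ be the law of the eigenvalues when the columns are instead independent with law $\NN(0,T)$. We write
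\[
D(\PP,\PP_0)=\sup_E|\PP(E)-\PP_0(E)| .
\]
The laws are \emph{mutually contiguous} if $\PP(E_N)\to0$ is equivalent to $\PP_0(E_N)\to0$ for all events $E_N$.

\begin{theorem}\label{short}
Suppose that $f$ is continuous and positive and that $\sum_{t\ge1}td_t^2<\infty$. Then $D(\PP,\PP_0)\to0$ as $L,N\to\infty$, with no condition on $L/N$.
\end{theorem}

This covers the exponential decay $d_t=r^{t}$ with $|r|<1$ and the power decay $d_t=(1+t)^{-\gamma}$ with $\gamma>1$. For $0<\gamma\le1$ we use the following condition.

\medskip\noindent
$(P_\gamma)$ \ We have $\inf f>0$ and $d_t=\int_{[0,1)}r^{t-1}\nu(dr)$ for $t\ge1$. Here $\nu$ is a finite positive measure, and near $r=1$ it has a density asymptotic to a positive constant times $(1-r)^{\gamma-1}$.

\medskip\noindent
It holds for $d_t=(1+t)^{-\gamma}$. It also holds for fractional Gaussian noise, the increments of fractional Brownian motion, with $H>1/2$ and $\gamma=2-2H$ (Appendix A).

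Let $\sigma_1\ge\dots\ge\sigma_L$ be the eigenvalues of $T$. We choose orthonormal eigenvectors $\psi_j$ that are even or odd under reversal of the coordinates. For $\gamma<1$, let $\lambda_1>\lambda_2>\dots>0$ and $\varphi_i$ be the eigenvalues and normalized eigenfunctions of the kernel $|s-t|^{-\gamma}$ on $L^2(0,1)$. These eigenvalues are simple. Under $(P_\gamma)$, for fixed $i$ and suitable signs,
\begin{equation}
\frac{\sigma_i}{Ld_L}\to\lambda_i,\qquad \max_l|\sqrt L\,\psi_i(l)-\varphi_i(l/L)|\to0 .
\label{tian}
\end{equation}
These facts are \cite[Theorem 2.3]{MNT} and \cite[Eq.~(2.2), Propositions 2.1 and 2.2]{Tian}. We define
\begin{equation}
\rho_m(i,j)=\frac1{\sqrt{\lambda_i\lambda_j}}\int_0^1\!\!\int_0^1\frac{\varphi_i(s)\varphi_j(t)}{|m+s-t|^\gamma}\,ds\,dt,
\qquad \KK_{ij}=\sum_{m\ne0}\rho_m(i,j)^2 ,
\end{equation}
and we normalize the top eigenvalues by
\[
\zeta_i=\sqrt{2L/\sigma_i}\,\big(\sqrt{x_i}-\EE_0\sqrt{x_i}\big).
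\]

\begin{theorem}\label{phases}
Assume $(P_\gamma)$, and let $L,N\to\infty$ with $L/N\to Q\in(0,\infty)$. The overlap $\omega(\gamma)=1-\lim D(\PP,\PP_0)$ exists and depends only on $\gamma$.
\begin{enumerate}
\item[(a)] If $\gamma=1$, then $\omega=1$.
\item[(b)] If $1/2<\gamma<1$, then $\PP$ and $\PP_0$ are mutually contiguous, and
\[
\lim D(\PP,\PP_0)=D\big(\NN(0,I+\KK),\NN(0,I)\big)\in(0,1).
\]
The two Gaussian measures on $\RR^{\mathbb N}$ are the limit laws of $(\zeta_1,\zeta_2,\dots)$ under $\PP$ and $\PP_0$, in the sense of finite-dimensional distributions.
\item[(c)] If $0<\gamma\le1/2$, then $\omega=0$.
\item[(d)] As $t=\gamma-1/2\downarrow0$, we have $\omega\asymp\sqrt{t\log(1/t)}$.
\end{enumerate}
\end{theorem}

Under $\PP_0$ the largest eigenvalue has order $L^{1-\gamma}$ for $\gamma<1$ \cite{MNT}. By (b), this also holds under $\PP$ for $1/2<\gamma<1$. Thus $x_1$ is unbounded in this range, contrary to a statement in \cite{HK}.

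We now fix the coordinates used in the proofs. Put $\sigma=\operatorname{diag}(\sigma_j)$, $\Psi=(\psi_1,\dots,\psi_L)$ and $W=\sigma^{-1/2}\Psi^TA$, so that $C=W^T\sigma W/L$. We call this change of coordinates \emph{whitening}. The covariance of $W$ on $\RR^L\otimes\RR^N$ has the form
\begin{equation}
\Gamma=I+\Delta,\qquad \Delta=\sum_{0<|m|<N}\Delta_m\otimes S_m,\qquad \Delta_{-m}=\Delta_m^T ,
\label{form}
\end{equation}
where $S_m(b,b')=1_{\{b-b'=m\}}$. We call any $\Delta$ of this form \emph{admissible} if $\Gamma\ge cI$, with $c>0$ independent of $L$ and $N$. We write $\PP_\Delta$ for the corresponding law of the eigenvalues of $W^T\sigma W/L$.

For a real even function $w$, let $I+\Delta[w]$ be the whitening of $T_{NL}(w)+T_L(f-w)\otimes I$. In this model only the part $w$ of the spectral density couples different blocks. Explicitly,
\begin{equation}
\Delta_m[w]=\sigma^{-1/2}\Psi^TH_m(w)\Psi\sigma^{-1/2},\qquad H_m(w)_{jk}=\hat w_{mL+j-k}.
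\label{hybrid}
\end{equation}
Thus $\PP=\PP_{\Delta[f]}$, and $\PP_0$ corresponds to $\Delta=0$.

We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_1$ for the trace norm, and $\Tr_L$ for the partial trace over $\RR^L$. The symbols $\lesssim$ and $\asymp$ hide constants independent of $L$ and $N$.

\section{III. Comparison of the eigenvalue laws}

In this section $\sigma$ is any positive diagonal matrix and $N\ge5$. For $\Delta$ of the form (\ref{form}) we put
\[
|\Delta|_*=\Big(\sum_m\|\Delta_m\|_F^{4/3}\Big)^{3/4},\qquad
\alpha_i(\Delta)=\sum_m\sum_k\Delta_m(i,k)^2 .
\]
Given $0<\eta<1/2$, we write $i\sim j$ if $|\sigma_i-\sigma_j|\le\eta\max(\sigma_i,\sigma_j)$.

\begin{proposition}\label{comp}
Let $\Delta^0,\Delta^1$ be admissible. Put $\delta=\Delta^1-\Delta^0$ and $\kappa=1+\sum_m(\|\Delta^0_m\|_1+\|\Delta^1_m\|_1)$. With constants that depend only on $c$,
\begin{align}
D(\PP_{\Delta^0},\PP_{\Delta^1})&\lesssim|\delta|_*\big(|\Delta^0|_*+|\Delta^1|_*+N^{-1/2}\big),\label{first}\\
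D(\PP_{\Delta^0},\PP_{\Delta^1})&\lesssim\Big(\sum_{i\sim j}\alpha_i(\delta)\big[\alpha_j(\Delta^0)+\alpha_j(\Delta^1)\big]\Big)^{1/2}+\frac{\kappa^4}{\eta\sqrt N}.\label{second}
\end{align}
\end{proposition}

The usual bound for the data matrices is $\|\delta\|_F$, which contains a factor $\sqrt N$. Rotations of the columns remove this factor. Rotations of the rows then remove all pairs $i\not\sim j$. The proof uses Gaussian interpolation and identities of Schwinger--Dyson type.

\subsection{A. Integration by parts}

Let $F(W)=\Phi(\Tr C,\dots,\Tr C^N)$, where $\Phi$ is smooth and compactly supported and $|\Phi|\le1$. Such functions determine $D$. Let $W$ have covariance $\Gamma=I+\Delta$ with $\Delta=\Delta^0+t\delta$ and $0\le t\le1$. For a polynomial $P$ in an $L\times N$ matrix variable $\xi$, define
\[
\Lambda(P)=\EE\,[P(\partial)F(W)] .
\]
We identify $\delta$ with the polynomial $\langle\xi,\delta\xi\rangle$, and likewise for $\Delta$. Then $\frac{d}{dt}\EE F=\frac12\Lambda(\delta)$, so we have to bound $\Lambda(\delta)$.

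For homogeneous $P$ of degree $n$, let $\|P\|$ be the Euclidean norm of its symmetric coefficient tensor. The norm of any other coefficient tensor of $P$ is an upper bound for $\|P\|$. We integrate by parts $n$ times and use the orthogonality of Hermite polynomials. This gives
\begin{equation}
|\Lambda(P)|\le\sqrt{n!}\,\|P\circ\Gamma^{-1/2}\|\le\sqrt{n!}\,c^{-n/2}\|P\| .
\label{herm}
\end{equation}

Suppose that a linear map $Z$ satisfies $\langle ZW,\nabla F\rangle=0$ for all $W$. Apply $P(\partial)$ to this identity, take the expectation, and integrate the factor $W$ by parts. We obtain
\begin{equation}
\Lambda\big(\langle\xi,Z\nabla P\rangle+\langle\xi,Z\Gamma\xi\rangle P\big)=0 .
\label{ward}
\end{equation}

\subsection{B. Rotations of the columns}

Take $Z=I\otimes a$, where $a=e_be_{b'}^T-e_{b'}e_b^T$ and $b<b'$. Put $\mathcal L_aP=\langle\xi,Z\nabla P\rangle$. Since $\langle\xi,Z\xi\rangle=0$, Eq.~(\ref{ward}) reads $\Lambda(\mathcal L_aP)=-\frac12\Lambda(P\,\mathcal L_a\Delta)$. We apply this to $\mathcal L_aP$ and sum over $a$. With $\Omega=-\sum_a\mathcal L_a^2$, the result is
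\begin{equation}
\Lambda(\Omega P)=\Lambda\Big(\Tr\big[(\nabla P)^T\xi\xi^T(\Delta\xi)\big]-\Tr\big[\xi^T(\nabla P)\xi^T(\Delta\xi)\big]\Big).
\label{casimir}
\end{equation}

The operator $\Omega$ is the Casimir operator of $SO(N)$. Its kernel consists of the invariant polynomials, and its other eigenvalues are at least $N-1$. On $\RR^N\otimes\RR^N$ it equals $2N$ on traceless symmetric tensors and $2N-4$ on antisymmetric tensors. Since $\Tr S_m=0$, we have $\|\Omega\delta-2N\delta\|\le4\|\delta\|_F$. Hence
\begin{equation}
\Lambda(\delta)=\frac1N\Lambda(V_1-V_2)+O\Big(\frac{\|\delta\|_F}N\Big),
\label{quartic}
\end{equation}
where, with a subscript denoting a row,
\[
V_1=\sum_{i,j}(\xi_i\cdot\xi_j)\big((\delta\xi)_i\cdot(\Delta\xi)_j\big),\qquad
V_2=\sum_{i,j}\big(\xi_j\cdot(\delta\xi)_i\big)\big(\xi_i\cdot(\Delta\xi)_j\big).
\]

Put $\Theta_\delta=\Tr_L(\delta\Gamma^{-1}\delta)$ and $\Theta_\Delta=\Tr_L(\Delta\Gamma^{-1}\Delta)$. We use the first bound in Eq.~(\ref{herm}). We keep $\Gamma^{-1/2}$ in the factors $\delta\xi$ and $\Delta\xi$, and we bound it by $c^{-1/2}$ in the other two factors. The coefficient tensors of $V_1$ and $V_2$ then have squared norms $N\Tr(\Theta_\delta\Theta_\Delta)$ and $\Tr\Theta_\delta\Tr\Theta_\Delta$. Both are at most $N\|\Theta_\delta\|_F\|\Theta_\Delta\|_F$, so
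\begin{equation}
|\Lambda(\delta)|\lesssim\Big(\frac{\|\Theta_\delta\|_F\|\Theta_\Delta\|_F}N\Big)^{1/2}+\frac{\|\delta\|_F}N .
\label{weighted}
\end{equation}

For a symmetric matrix $U=\sum_mU_m\otimes S_m$, the $(b,b')$ entry of $\Tr_LU^2$ is bounded by $\sum_m\|U_m\|_F\|U_{b-b'-m}\|_F$. Young's inequality gives
\begin{equation}
\|\Tr_LU^2\|_F\le\sqrt N|U|_*^2,\qquad \|\Tr_LU^2\|_{\rm op}\le\Big(\sum_m\|U_m\|_F\Big)^2 .
\label{young}
\end{equation}
Eqs.~(\ref{weighted}) and (\ref{young}), together with $\Gamma\ge cI$, prove Eq.~(\ref{first}).

We need one more consequence of Eq.~(\ref{casimir}). Let $P$ be homogeneous of degree four, and let $\bar P$ be its average over $SO(N)$. Then $P-\bar P=\Omega P'$ with $\|P'\|\le\|P\|/(N-1)$. Consider the right side of Eq.~(\ref{casimir}) for $P'$. By the same computation as above, its two terms have norms at most $4\sqrt N\|\Tr_L\Delta^2\|_{\rm op}^{1/2}\|P'\|$ and $4\|\Delta\|_F\|P'\|$. Therefore
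\begin{equation}
|\Lambda(P-\bar P)|\lesssim\kappa N^{-1/2}\|P\| .
\label{gap}
\end{equation}

We apply this to $V_1$ and $V_2$, whose norms are at most $N\kappa^2$. With $G=\xi\xi^T$,
\[
\bar V_1=\sum_{i,j,k,l}R_{ij}^{kl}G_{ij}G_{kl},\qquad
R_{ij}^{kl}=\sum_m\Big(1-\frac{|m|}N\Big)\delta_m(i,k)\Delta_m(j,l).
\]
The coefficient tensor of $V_2$ is $\sum_{m,m'}(\delta_m\otimes\Delta_{m'})\otimes(S_m\otimes S_{m'})$, up to the order of the indices. Averaging projects $S_m\otimes S_{m'}$ on the span of the three pairing tensors in $(\RR^N)^{\otimes4}$. These tensors have squared norms $N^2$ and mutual inner products $N$. Their inner products with $S_m\otimes S_{m'}$ are at most $N$, because $\Tr S_m=0$. Hence $\|\bar V_2\|\lesssim\kappa^2$, and
\begin{equation}
\Lambda(\delta)=\frac1N\Lambda(\bar V_1)+O(\kappa^3N^{-1/2}).
\label{invariant}
\end{equation}

\subsection{C. Rotations of the rows}

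The Cauchy--Schwarz inequality gives $\sum_{k,l}(R_{ij}^{kl})^2\le\alpha_i(\delta)\alpha_j(\Delta)$. By Eq.~(\ref{herm}), the terms of $\bar V_1/N$ with $i\sim j$ contribute at most a constant times the first term of Eq.~(\ref{second}).

For the other terms, we define $L\times L$ matrices $B^{kl}$ by
\[
B^{kl}_{ij}=(R^{kl}_{ij}+R^{kl}_{ji})\frac{\sigma_j}{\sigma_j-\sigma_i}\quad(i\not\sim j),\qquad B^{kl}_{ij}=0\quad(i\sim j).
\]
The matrix $\sigma^{1/2}B^{kl}\sigma^{-1/2}$ is antisymmetric. Thus $Z^{kl}=B^{kl}\otimes I$ generates a rotation of the rows of $\sigma^{1/2}W$, and it preserves $C$. Moreover, $\langle\xi,Z^{kl}\xi\rangle=\sum_{i\not\sim j}R_{ij}^{kl}G_{ij}$. We use Eq.~(\ref{ward}) with $P=G_{kl}$ and sum over $k,l$. This gives
\[
\Lambda\Big(\sum_{i\not\sim j}\sum_{k,l}R^{kl}_{ij}G_{ij}G_{kl}\Big)=-\Lambda(V_3)-\Lambda(V_4),
\]
where
\[
V_3=\sum_{i,k,l}\big(B^{kl}_{ik}G_{il}+B^{kl}_{il}G_{ik}\big),\qquad
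V_4=\sum_{k,l}\langle\xi,Z^{kl}\Delta\xi\rangle G_{kl}.
\]

For $V_3$ we use
\[
\sum_k|B^{kl}_{ik}|\le\frac1\eta\sum_{m,k}\big(|\delta_m(i,k)\Delta_m(k,l)|+|\delta_m(k,k)\Delta_m(i,l)|\big).
\]
The trace norm bounds both the Frobenius norm and the sum of the absolute diagonal entries. Hence the right side has Frobenius norm at most $2\kappa^2/\eta$ in the indices $i,l$. The other sum in $V_3$ is treated in the same way, and $\|V_3\|\lesssim\sqrt N\kappa^2/\eta$.

For $V_4$ we have $\|V_4\|\lesssim N\kappa^3/\eta$, and $\bar V_4=0$ because $\Tr S_m=0$. Eq.~(\ref{gap}) gives $|\Lambda(V_4)|\lesssim\sqrt N\kappa^4/\eta$. Inserting these bounds in Eq.~(\ref{invariant}) proves Eq.~(\ref{second}). \qed

\section{IV. Convergence in total variation}

We first treat the case where the coupling of the blocks decays quickly. Below, $\Pi_J$ is the projection on the whitened coordinates in a set $J$.

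\begin{lemma}\label{soft}
Let $f\in L^2$ be nonconstant with $\inf f>0$. Let $w$ be fixed, with $\sum_{t\ge1}t|\hat w_t|<\infty$ and $\Delta[w]$ admissible. Then $D(\PP_{\Delta[w]},\PP_0)\to0$ as $L,N\to\infty$.
\end{lemma}

\begin{proof}
The coefficient $\hat w_t$ occurs at most $t$ times in the matrices $H_m(w)$, $m\ge1$, and only in rows $a<t$. Hence $\kappa\lesssim1$ and $\sum_i\alpha_i\lesssim1$. By the reversal symmetry, for every set $J$,
\begin{equation}
\Big(\sum_{j\in J}\alpha_j\Big)^{1/2}\le\sum_m\|\Pi_J\Delta_m\|_F\lesssim\sum_{t\ge1}|\hat w_t|\sum_{a<\min(t,L)}\Big(\sum_{j\in J}\psi_j(a)^2\Big)^{1/2}.
\label{window}
\end{equation}

Let $T_\infty$ be the Friedrichs extension of the semi-infinite Toeplitz matrix of $f$. Rosenblum's theorem \cite{Ros} states that $T_\infty$ has purely absolutely continuous spectrum when $f\in L^2$ is bounded below and nonconstant. The Galerkin approximations $(T+1)^{-1}$ converge strongly to $(T_\infty+1)^{-1}$. So, for fixed $a$, the probability measure with masses $\psi_j(a)^2$ at the points $1/(1+\sigma_j)$ converges weakly to a measure without atoms.

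Take $\eta=N^{-1/4}$. The points with $j\sim i$ lie in an interval of length $O(\eta)$, so $\max_i\sum_{j\sim i}\psi_j(a)^2\to0$. Dominated convergence in Eq.~(\ref{window}) gives $\max_i\sum_{j\sim i}\alpha_j\to0$. Now we apply Eq.~(\ref{second}) with $\Delta^0=0$.
\end{proof}

\subsection{A. Exponential decay and fast power decay}

We prove Theorem \ref{short}. If $f$ is constant, then $\PP=\PP_0$, so we assume that it is not.

For any real even $v$ we have $\|H_1(v)\|_F^2\le\sum_{t\ge1}t\hat v_t^2$. For $m\ge2$ we have
\[
\|H_m(v)\|_F^2\le\frac1{m-1}\sum_{|t-mL|<L}t\hat v_t^2 .
\]
H\"older's inequality and $\sigma_L\ge\min f$ give $|\Delta[v]|_*^2\lesssim\sum_{t\ge1}t\hat v_t^2$.

Let $w$ be the Fej\'er mean of $f$ of order $q$. Then $w\ge\min f$, and $\|f-w\|_\infty\le\frac12\min f$ for large $q$. Hence $\Delta[f]$ and $\Delta[w]$ are admissible with $c=\min f/(2\max f)$. Eq.~(\ref{first}) and Lemma \ref{soft} give
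\[
\limsup D(\PP,\PP_0)\lesssim\Big(\sum_{t\ge1}t(d_t-\hat w_t)^2\Big)^{1/2},
\]
with a constant independent of $q$. The right side tends to zero as $q\to\infty$. \qed

\subsection{B. Marginal power decay}

From now on we assume $(P_\gamma)$ and write $\eps=1-r$. Since $\nu(\eps\le s)\lesssim s^\gamma$, we may replace $\nu$ by $\eps^{\gamma-1}d\eps$ in upper bounds for integrals of nonnegative decreasing functions of $\eps$. Let $k_r(\theta)=\sum_tr^{|t|}e^{it\theta}$. We remove the slow components of $f$ by setting
\[
w_{\eps_0}=f-\int_{\eps<\eps_0}k_r\,\frac{\nu(dr)}r .
\]
In particular $w_0=f$. Put $a_r=(1,r,\dots,r^{L-1})^T$ and $u(r)=\sigma^{-1/2}\Psi^Ta_r$. Let $\tilde u_j(r)=\pm u_j(r)$, where the sign is the parity of $\psi_j$. Eq.~(\ref{hybrid}) becomes
\begin{equation}
\Delta_m[w_{\eps_0}]=\int_{\eps\ge\eps_0}r^{(m-1)L}\,u(r)\tilde u(r)^T\,\nu(dr),\qquad m\ge1 .
\label{laplace}
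\end{equation}
By Lemma \ref{riesz} in Appendix A, these matrices are admissible, uniformly for small $\eps_0\ge0$. We shall also use
\begin{equation}
T^{-1}\le T_L(1/f),\qquad \Big|\sum_{l<L}r^le^{il\theta}\Big|\lesssim\frac1{|\theta|+\eps+1/L}.
\label{dual}
\end{equation}
The first inequality is the Cauchy--Schwarz inequality with the weights $f$ and $1/f$.

We prove Theorem \ref{phases}(a). For $\gamma=1$ we have $f(\theta)\asymp\ell(\theta):=\log(10/|\theta|)$. Put $e=\eps+1/L$, and define $e'$ from $r'$ in the same way. For $e'\le e$,
\[
|\langle a_r,T_L(1/f)a_{r'}\rangle|\lesssim\int_0^\pi\frac{d\theta}{(\theta+e)(\theta+e')\ell(\theta)}\lesssim\frac{e'^{-1/4}e^{-3/4}}{\ell(e)} .
\]
Let $\delta=\Delta[f]-\Delta[w_{\eps_0}]$ and $U=\int_{\eps<\eps_0}a_ra_r^T\nu(dr)\ge0$. Then
\[
\|\delta_1\|_F^2=\Tr\big[(T^{-1}U)^2\big]\le\Tr\big[(T_L(1/f)U)^2\big]\lesssim\int_0^{\eps_0+1/L}\frac{de}{e\,\ell(e)^2}=\frac1{\ell(\eps_0+1/L)} .
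\]
Also $\|u(r)\|^2\lesssim L/\log L$, so $\|\delta_m\|_F\lesssim1/(m\log L)$ for $m\ge2$. Hence $\limsup|\delta|_*^2\lesssim1/\ell(\eps_0)$.

For $\eps_0>0$, the Fourier coefficients of $w_{\eps_0}$ decay exponentially. Using one fixed $\eps_0$, we see that $|\Delta[f]|_*\lesssim1$. Eq.~(\ref{first}) and Lemma \ref{soft} now give $\limsup D(\PP,\PP_0)\lesssim\ell(\eps_0)^{-1/2}$. We let $\eps_0\to0$. \qed

\section{V. Phase transition of the joint eigenvalue law}

In this section $\gamma<1$ and $L\asymp N$. Now $f\asymp|\theta|^{\gamma-1}$, and Eq.~(\ref{dual}) gives
\begin{equation}
\|u(r)\|^2\lesssim(\eps+1/L)^{-\gamma},\qquad \|T^{-1/2}a\|^2\lesssim L^\gamma\|a\|_\infty^2 .
\label{unorm}
\end{equation}
The second bound holds for every vector $a$ that is monotone on an interval and zero outside it. Indeed, the Fourier transform of such a vector is $O(\|a\|_\infty/(|\theta|+1/L))$. Lemma \ref{eigen} in Appendix B gives, for all $i,j,r$,
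\begin{equation}
\sigma_j\asymp(L/j)^{1-\gamma},\qquad \#\{j:j\sim i\}\lesssim1+\sqrt\eta\,i,\qquad u_j(r)^2\lesssim L^\gamma j^{-1-\gamma}.
\label{deloc}
\end{equation}

\subsection{A. The contiguous phase}

Let $1/2<\gamma<1$. We put $M=N^{1/100}$ and $w=w_{1/(ML)}$. Eqs.~(\ref{laplace}) and (\ref{unorm}) give
\begin{equation}
\sum_m\|\Delta_m[w_{1/L}]\|_1\lesssim\log L,\qquad \sum_m\|\Delta_m[w]\|_1\lesssim\log L+M^{1-\gamma}.
\label{kappa}
\end{equation}
We prove Theorem \ref{phases}(b) in three steps.

\subsubsection{i. Removal of the slowest components}

Let $E_1$ be the whitening of $T_{NL}(f-w)$. For $0<t\le1$, let $E$ be $tE_1$ plus the whitening of $T_{NL}(w-w_{1/L})$. Both matrices are positive semidefinite. We denote their block diagonal parts by $E_1^\circ$ and $E^\circ$. On the segment from $\Delta[w]$ to $\Delta[f]$,
\[
\delta=E_1-E_1^\circ,\qquad \Delta=E+(\Delta[w_{1/L}]-E^\circ),\qquad \Gamma\ge E\ge tE_1 .
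\]
The last inequalities imply $E\Gamma^{-1}E\le E$ and $E_1\Gamma^{-1}E_1\le E_1/t$.

The blocks of $E_1$ and $E$ at lag $m$ have trace norms $O((M+|m|)^{-\gamma})$ and $O((1+|m|)^{-\gamma})$, respectively. For $m\ne0$ this follows from Eqs.~(\ref{laplace}) and (\ref{unorm}). For $m=0$ we use the Cholesky decomposition of $T_L(k_r)$. Its columns are $a_r$ and $L-1$ shifts of $\sqrt{1-r^2}\,a_r$. By Eq.~(\ref{unorm}), $\Tr(T^{-1}T_L(k_r))\lesssim L^\gamma$ for $\eps\le1/L$, and we integrate this bound over $r$.

Since $2\gamma>1$, we obtain $\|\Tr_LE_1\|_F\lesssim\sqrt NM^{1/2-\gamma}$ and $\|\Tr_LE\|_F\lesssim\sqrt N$. The remaining terms of $\delta$ and $\Delta$ are bounded by $\Gamma\ge cI$ and Eqs.~(\ref{young}) and (\ref{kappa}). Thus
\[
\|\Theta_\delta\|_F\lesssim\sqrt NM^{1/2-\gamma}/t,\qquad \|\Theta_\Delta\|_F\lesssim\sqrt N\log^2L,\qquad\|\delta\|_F\lesssim\sqrt N .
\]
We integrate Eq.~(\ref{weighted}) over $t$ and obtain
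\begin{equation}
D(\PP,\PP_{\Delta[w]})\lesssim M^{(1-2\gamma)/4}\log L+N^{-1/2}\to0 .
\label{step1}
\end{equation}

\subsubsection{ii. Reduction to finitely many correlated rows}

Now let $\Delta=\Delta[w]$. Let $\Delta^K$ be obtained by keeping only the top left $K\times K$ corner of every $\Delta_m$. It is admissible, because $I+\Delta^K$ is the direct sum of a compression of $I+\Delta$ and an identity matrix. We claim that
\begin{equation}
\lim_{K\to\infty}\limsup_{N\to\infty}D(\PP_\Delta,\PP_{\Delta^K})=0 .
\label{step2}
\end{equation}

Let $J$ be a set of $n$ indices, all of order $k$. Eq.~(\ref{deloc}) and $\|a_r\|^2\le1/\eps$ give
\begin{equation}
\|\Pi_Ju(r)\|^2\lesssim\Big(\frac Lk\Big)^\gamma\min\Big(\frac nk,\frac k{\eps L}\Big).
\label{uJ}
\end{equation}
We insert this bound and Eq.~(\ref{unorm}) in Eq.~(\ref{laplace}). With $s=\eps L/k$,
\begin{equation}
\|\Pi_J\Delta_{\pm1}\|_F\lesssim\int_0^\infty\min\Big(\frac nk,\frac1s\Big)^{1/2}s^{\gamma/2-1}ds\lesssim\Big(\frac nk\Big)^{(1-\gamma)/2}.
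\label{lagone}
\end{equation}
In the same way, $\|\Pi_J\Delta_m\|_F\lesssim|m|^{-\gamma}(n/k)^{1/2}$ for $|m|\ge2$. Hence $\sum_{j\in J}\alpha_j\lesssim(n/k)^{1-\gamma}$, where $\alpha_j=\alpha_j(\Delta)$. In particular,
\begin{equation}
\sum_{k\le i<2k}\alpha_i\lesssim1,\qquad \alpha_i\lesssim i^{\gamma-1},\qquad \sum_{j\sim i}\alpha_j\lesssim(i^{-1}+\sqrt\eta)^{1-\gamma}.
\label{alpha}
\end{equation}

We apply Eq.~(\ref{second}) with $\delta=\Delta-\Delta^K$ and $\eta=N^{-1/4}$. Its last term tends to zero by Eq.~(\ref{kappa}). Both $\alpha_i(\delta)$ and $\alpha_i(\Delta^K)$ are at most $\alpha_i$. Fix $K_0\le K$. Summation of Eq.~(\ref{alpha}) over dyadic intervals gives
\[
\sum_{i>K_0}\sum_{j\sim i}\alpha_i\alpha_j\lesssim K_0^{\gamma-1}+\eta^{(1-\gamma)/2}\log L .
\]
For $i\le K_0$, row $i$ of $\delta_m$ is supported on the indices larger than $K$. By Eqs.~(\ref{unorm}) and (\ref{deloc}),
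\[
\sum_{j>K}u_j(r)^2\lesssim\min\big((L/K)^\gamma,\eps^{-\gamma}\big).
\]
So the norm of this row is $O(|m|^{-\gamma}K^{-\gamma/2})$ for $|m|\ge2$. For $|m|=1$, Eq.~(\ref{uJ}) bounds it by a constant depending on $K_0$ times
\[
\int_0^\infty\min(1,s^{-1/2})\min(K^{-\gamma/2},s^{-\gamma/2})\,s^{\gamma-1}ds\lesssim K^{(\gamma-1)/2}.
\]
Thus $\alpha_i(\delta)\to0$ as $K\to\infty$, uniformly in $N$, for each $i\le K_0$. We let $N$, $K$ and $K_0$ tend to infinity in this order, and Eq.~(\ref{step2}) follows.

\subsubsection{iii. The likelihood ratio}

By Eq.~(\ref{tian}), $\Delta_m(i,j)\to\rho_m(i,j)$ for fixed $m,i,j$. The removed part $f-w$ changes these entries only by $O(M^{-\gamma})$. Eq.~(\ref{alpha}) and Fatou's lemma give
\[
\sum_{i,j}\KK_{ij}^2\le\sum_i\Big(\sum_j\KK_{ij}\Big)^2\le\liminf\sum_i\alpha_i^2<\infty .
\]
Lemma \ref{finite} in Appendix C gives $I+\KK\ge c^2I$. By the Feldman--H\'ajek theorem \cite{Bog}, these two properties imply that $\NN(0,I+\KK)$ has an almost surely positive density $h$ with respect to $\NN(0,I)$. The density ratios $h_K$ of the first $K$ coordinates converge to $h$ in $L^1$. Since $\varphi_1>0$, we have $\KK\ne0$, and therefore $0<\frac12\EE|h-1|<1$.

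Let $\tau>0$. By Eqs.~(\ref{step1}) and (\ref{step2}) and Lemma \ref{finite}, there is a polynomial $v$ in finitely many variables such that
\begin{equation}
\EE|v-h|<\tau,\qquad \limsup_{N\to\infty}\sup_{|F|\le1}\big|\EE_\PP F-\EE_0[v(\zeta)F]\big|<\tau .
\label{lr}
\end{equation}
Here $F$ ranges over functions of all the eigenvalues, and the first expectation is under $\NN(0,I)$. Under $\PP_0$, the $\zeta_i$ converge to independent standard normal variables and have bounded moments.

Since $\tau$ is arbitrary, Eq.~(\ref{lr}) gives $D(\PP,\PP_0)\to\frac12\EE|h-1|$ and identifies the limit law of $\zeta$ under $\PP$. It also shows that $\PP_0(E_N)\to0$ implies $\PP(E_N)\to0$.

Conversely, suppose that $\PP(E_N)\to0$. Then $\limsup\EE_0[v(\zeta)_+1_{E_N}]\le2\tau$. For every $a>0$ it follows that
\[
\limsup\PP_0(E_N)\le2\tau/a+\operatorname{Prob}(v\le a)\le3\tau/a+\operatorname{Prob}(h\le2a).
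\]
We let $\tau\to0$ and then $a\to0$. \qed

\subsection{B. The singular phase}

We prove Theorem \ref{phases}(c). The separating statistic is the empirical second moment, whose mean was studied in \cite{HK}. Put $Z=\Tr[(A^TA)^2]=L^2\sum_ix_i^2$.

For independent columns, the Gaussian Poincar\'e inequality and Wick's formula give
\[
\Var_0Z\le16\sigma_1\EE_0\Tr[(A^TA)^3]\lesssim\sigma_1\big(N^3\Tr T^3+N^2\Tr T\,\Tr T^2+N(\Tr T)^3\big).
\]
For $\gamma\le1/2$, Eq.~(\ref{deloc}) bounds the right side by $O(N^3L^{4-4\gamma})$.

For the folded matrix, we expand $\Var Z$ by Wick's formula, with $Z=\sum A_{ia}A_{ja}A_{jb}A_{ib}$. All terms are nonnegative, because $d_t>0$. We keep one pairing. It contracts $A_{ia}A_{ja}$ inside each copy of $Z$ and pairs the other factors across the two copies. Since $d_t\asymp(1+t)^{-\gamma}$, it gives
\[
\Var Z\gtrsim N^2L^{4-2\gamma}\sum_{b,b'}\big(L(1+|b-b'|)\big)^{-2\gamma}\gtrsim N^3L^{4-4\gamma}\sum_{1\le m\le N/2}m^{-2\gamma}.
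\]
Hence $q_N=\Var Z/\Var_0Z\to\infty$.

Consider the event $|Z-\EE_0Z|\le q_N^{1/4}(\Var_0Z)^{1/2}$. Its $\PP_0$-probability tends to one by Chebyshev's inequality. The Carbery--Wright inequality \cite{CW} states that $\operatorname{Prob}(|p|\le s\|p\|_{L^2})\lesssim s^{1/4}$ for every nonzero polynomial $p$ of degree at most four in Gaussian variables. So the $\PP$-probability of the event is $O(q_N^{-1/16})$. \qed

\subsection{C. The critical exponent}

We prove Theorem \ref{phases}(d). Since $\omega$ depends only on $\gamma$, we may take $d_t=(1+t)^{-\gamma}$ with $1/2<\gamma\le3/4$. For this family the constants in Lemmas \ref{riesz} and \ref{eigen} and in Eqs.~(\ref{unorm}) and (\ref{lagone}) are uniform in $\gamma$. None of these estimates uses the convergence of $\sum m^{-2\gamma}$.

By Eq.~(\ref{lagone}), the terms $m=\pm1$ contribute $O(1)$ to $\|\KK\|_F$. By Eq.~(\ref{unorm}), $\|u(r)-u(1)\|\lesssim L^{\gamma/2}\min(1,\eps L)$, and $\tilde u(1)=u(1)$. We insert this in Eq.~(\ref{laplace}) and let $L\to\infty$. For $m\ge2$ we obtain
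\[
\|\rho_m-(m-1)^{-\gamma}bb^T\|_F\lesssim m^{-\gamma-1},\qquad b_i=\lambda_i^{-1/2}\int_0^1\varphi_i,\qquad\|b\|\lesssim1 .
\]
The eigenfunction $\varphi_1$ is positive and depends continuously on $\gamma\in[1/2,3/4]$, so $b_1\gtrsim1$. With $v_i=b_i^2$, we therefore have
\[
\KK=2\Big(\sum_{m\ge1}m^{-2\gamma}\Big)vv^T+\KK',\qquad \|v\|\asymp1,\qquad\|\KK'\|_F\lesssim1 .
\]
Thus $\KK$ has one eigenvalue $k_1\asymp1/t$. Its other eigenvalues satisfy $\sum_{i\ge2}k_i^2\lesssim1$ and $1+k_i\ge c^2$.

In the eigenbasis of $\KK$, both Gaussian measures are products. We separate the first coordinate from all the others. The overlap $1-D$ of two product measures is at least the product of the overlaps of the factors, and it is at most each of them. For the other coordinates, the Hellinger affinity $\prod_{i\ge2}\big(2\sqrt{1+k_i}/(2+k_i)\big)^{1/2}$ is bounded below, and hence so is the overlap. For the first coordinate, the densities of $\NN(0,1)$ and $\NN(0,1+k_1)$ cross at points asymptotic to $\pm\sqrt{\log k_1}$. Their overlap therefore has order $\sqrt{\log k_1/k_1}$. \qed

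\section{VI. Concluding Remarks}

We compared the full spectrum of a folded Gaussian time series with that of independent blocks. Under the conditions of Theorem \ref{short}, and also under $(P_1)$, no eigenvalue statistic distinguishes the two models asymptotically. For $1/2<\gamma<1$, the limiting likelihood ratio is a function of the top eigenvalues alone. For $\gamma\le1/2$, the second moment separates the models. The overlap $\omega$ is an order parameter for this transition. It differs from the scaled largest eigenvalue used in \cite{HK}, so its exponent should not be compared with the one estimated there.

Several questions remain. The proofs use Gaussian integration by parts, and we do not treat non-Gaussian series. They require $\inf f>0$, which excludes fractional Gaussian noise with $H<1/2$. For $\gamma\le1$ they use the representation of $d_t$ as a mixture of exponentials. We have also not determined the behavior of $\omega$ as $\gamma\uparrow1$.

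\section{Appendix A \ Power decay and admissibility}

We first check $(P_\gamma)$ for the two examples, using $r=e^{-s}$. For $d_t=(1+t)^{-\gamma}$, the measure $\nu$ is the image of a multiple of $e^{-2s}s^{\gamma-1}ds$. The density $f$ is a mixture of the positive kernels $k_r$, so $\inf f=f(\pi)>0$. For fractional Gaussian noise with $H>1/2$,
\[
d_t=H(2H-1)\int_0^1\!\!\int_0^1|t+u-v|^{-\gamma}du\,dv .
\]
Here $\nu$ is the image of a multiple of $e^{-s}\sinh^2(s/2)s^{\gamma-3}ds$. The density $f$ is a multiple of $(1-\cos\theta)\sum_n|\theta+2\pi n|^{-2H-1}$, so again $\inf f>0$.

Under $(P_\gamma)$, with $y=2-2\cos\theta$,
\begin{equation}
k_r=\frac{1-r^2}{\eps^2+ry},\qquad f=1+\int\frac{2\eps-y}{\eps^2+ry}\,\nu(dr).
\label{symbol}
\end{equation}
Hence $w_{\eps_0}$ decreases in $|\theta|$, and $w_{\eps_0}(\pi)\ge f(\pi)/2$ for small $\eps_0$. Integration in Eq.~(\ref{symbol}) gives, uniformly for small $\eps_0\ge0$,
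\begin{equation}
w_{\eps_0}\asymp(|\theta|+\eps_0)^{\gamma-1}\quad(\gamma<1),\qquad w_{\eps_0}\asymp\log\frac{10}{|\theta|+\eps_0}\quad(\gamma=1).
\label{weights}
\end{equation}

\begin{lemma}\label{riesz}
Under $(P_\gamma)$, there is $c>0$ such that $I+\Delta[w_{\eps_0}]\ge cI$ for all $L$, $N$ and all sufficiently small $\eps_0\ge0$.
\end{lemma}

\begin{proof}
Write $w=w_{\eps_0}$. We identify sequences with their Fourier series, and $\|\cdot\|_w$ is the norm of $L^2(w\,d\theta/2\pi)$.

By Eq.~(\ref{weights}), $w$ and $1/w$ are Muckenhoupt $A_2$ weights with uniformly bounded constants. The Hunt--Muckenhoupt--Wheeden theorem \cite{HMW} states that the Riesz projection is bounded in $L^2$ with such a weight, with a norm controlled by the $A_2$ constant. Hence the restriction $P_b$ of a sequence to block $b$ is uniformly bounded in $L^2(1/w)$.

Eq.~(\ref{weights}) also gives $1/w\asymp c_0+\sum_{n\ge1}c_n(1-\cos n\theta)$ with $c_0=1/w(0)$. Here $c_n=n^{\gamma-2}$ for $\gamma<1$, and $c_n=1/(n\log^2(n+1))$ for $\gamma=1$. Thus
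\[
\|v\|_{1/w}^2\asymp c_0\sum_lv(l)^2+\sum_nc_n\sum_l\big(v(l)-v(l+n)\big)^2 .
\]
Each difference involves at most two blocks. So $\|\sum_bv_b\|_{1/w}^2\lesssim\sum_b\|v_b\|_{1/w}^2$ whenever $v_b$ is supported in block $b$.

Let $z=\sum_bz_b$, with $z_b$ supported in block $b$, and take $v_b=P_b(wz_b)$. Then $\|v_b\|_{1/w}\lesssim\|z_b\|_w$, and
\[
\sum_b\|z_b\|_w^2=\Big\langle z,\sum_bv_b\Big\rangle\lesssim\|z\|_w\Big(\sum_b\|z_b\|_w^2\Big)^{1/2}.
\]
This means that $T_{NL}(w)\ge c\,T_L(w)\otimes I$ for some $c\in(0,1]$. We add $T_L(f-w)\otimes I\ge0$ and whiten.
\end{proof}

\section{Appendix B \ Eigenvectors of the Toeplitz matrix}

We need bounds that are uniform over all eigenvectors. We factor the symbol $f-\sigma_j$, as is usual for Toeplitz matrices with a monotone symbol; see \cite{Tr,DIK,BBGM} for related uses.

\begin{lemma}\label{eigen}
Under $(P_\gamma)$ with $0<\gamma<1$, Eq.~(\ref{deloc}) holds.
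\end{lemma}

\begin{proof}
Write $\sigma_j=f(\theta_j)$ with $0<\theta_j<\pi$, and put $y_j=2-2\cos\theta_j$. By Eq.~(\ref{symbol}),
\begin{equation}
f-\sigma_j=(y_j-y)\,g,\qquad g=\int k_r\,\frac{\nu(dr)}{\eps^2+ry_j}.
\label{factor}
\end{equation}
As functions of $y$, $g$ is positive and decreasing, and $yg$ is increasing.

\emph{Eigenvalues.} The two monotonicity properties give
\[
f-\sigma_j\ge g(y_j)(y_j-y),\qquad y(f-\sigma_j)\le y_jg(y_j)(y_j-y).
\]
The eigenvalues of $T_n(y)$ are $2-2\cos(l\pi/(n+1))$ for $1\le l\le n$. We apply the min-max principle to the first inequality on all polynomials of degree less than $L$. We apply it to the second on those divisible by $1-z$, where $z=e^{i\theta}$. This gives
\[
(j-1)\pi/L\le\theta_j\le j\pi/(L+1).
\]
The row sums of $T$ give $\sigma_1\lesssim L^{1-\gamma}$, so $\theta_1\gtrsim1/L$. Hence $\theta_j\asymp j/L$ and $\sigma_j\asymp(L/j)^{1-\gamma}$.

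If $i\sim j$, then $\theta_i\asymp\theta_j$. Eq.~(\ref{factor}) gives
\[
|\sigma_i-\sigma_j|\gtrsim\theta_i^{\gamma-3}|y_i-y_j|\gtrsim\theta_i^{\gamma-3}|\theta_i-\theta_j|^2 .
\]
Thus $|\theta_i-\theta_j|\lesssim\sqrt\eta\,\theta_i$, which proves the second bound in Eq.~(\ref{deloc}).

\emph{Comparison of different $r$.} Put $\psi(z)=\sum_l\psi_j(l)z^l$, $n=L+1$, and
\[
p(z)=(1-2z\cos\theta_j+z^2)\psi(z).
\]
On the unit circle $gp=z(f-\sigma_j)\psi$. Hence $p$ is orthogonal in $L^2(g)$ to $z,\dots,z^{n-1}$. By parity, $p(z)=\pm z^np(1/z)$. With $y=2-z-1/z$ we can therefore write
\[
p=z^k\chi(z)P(y),\qquad 1\pm z^n=z^k\chi(z)P^0(y),
\]
where $\chi$ is one of $1,\ 1+z,\ 1-z,\ 1-z^2$, and $n=2k+\deg\chi$. Then $P$ and $P^0$ are the orthogonal polynomials of degree $k$ in $y$ for the measures $g|\chi|^2d\theta$ and $|\chi|^2d\theta$. Let $t_l$ and $t_l^0$ be their zeros in increasing order. They lie in $(0,4)$.

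Markov's theorem states that the zeros increase when the weight is multiplied by an increasing function \cite[Theorem 6.12.2]{Sz}. Multiplication by $y$ gives zeros that interlace the original ones \cite[Chapter I, Section 7]{Chi}. Since $1/g$ and $yg$ are increasing, we obtain $t_l\le t_l^0\le t_{l+1}$, where $t_{k+1}=4$.

For $0<r<1$, put $s=\eps^2/r$. Then
\[
\beta(r):=\frac{|p(r)|}{1\pm r^n}=\text{const}\cdot\prod_{l=1}^k\frac{s+t_l}{s+t_l^0}.
\]
By the interlacing, $\beta$ increases in $s$, and $\beta\,(s+4)/s=\beta\,(1+r)^2/\eps^2$ decreases in $s$. Let $1-r_0\asymp\theta_j$. Then $1\pm r_0^n\asymp1$ and $\beta(r)\lesssim\beta(r_0)(1+\eps^2/\theta_j^2)$. Since $1-2r\cos\theta_j+r^2\asymp\eps^2+\theta_j^2$, we conclude that
\begin{equation}
|\psi(r)|\lesssim|\psi(r_0)|\qquad(0\le r\le1).
\label{harnack}
\end{equation}
We also see that $\psi$ has constant sign on $(0,1)$.

\emph{Normalization.} Let $v=T_L(g)\psi_j$. By Eq.~(\ref{factor}), $v_{l+1}+v_{l-1}=2\cos\theta_j\,v_l$. Thus $v$ is a sinusoid of frequency $\theta_j\gtrsim1/L$. It satisfies $\|v\|_\infty\lesssim L^{-1/2}\|v\|$, and its Fourier transform is $O(\|v\|_\infty/\theta_j)$ for $|\theta|\le\theta_j/2$. Splitting the integral at $\theta_j/2$, we obtain $\langle v,Tv\rangle\lesssim\sigma_j\|v\|^2$.

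We have $g\lesssim(f+\sigma_j)/\theta_j^2$. For $|\theta|\le\theta_j/2$ this follows from Eq.~(\ref{factor}), and for larger $|\theta|$ from monotonicity. Therefore
\[
\|v\|^2=\langle v,T_L(g)\psi_j\rangle\le\langle v,T_L(g)v\rangle^{1/2}\langle\psi_j,T_L(g)\psi_j\rangle^{1/2}\lesssim\sigma_j\theta_j^{-2}\|v\| .
\]
Since $\psi$ has constant sign, it follows that
\[
\int\frac{|\psi(r)|\,\nu(dr)}{\eps^2+ry_j}=|v_0|\lesssim L^{-1/2}\theta_j^{\gamma-3}.
\]
For a small constant $c_1$, the range $c_1\theta_j\le\eps\le2c_1\theta_j$ has $\nu$-measure of order $\theta_j^\gamma$. So it contains a point $r_0$ with $|\psi(r_0)|\lesssim L^{-1/2}/\theta_j$. By Eq.~(\ref{harnack}), $u_j(r)^2=\psi(r)^2/\sigma_j\lesssim L^\gamma j^{-1-\gamma}$.
\end{proof}

\section{Appendix C \ Finitely many correlated rows}

\begin{lemma}\label{finite}
In the setting of Section V.A, we have $I+\KK\ge c^2I$. Fix $K$. Under $\PP_0$, the vector $\zeta=(\zeta_1,\dots,\zeta_K)$ converges to $\NN(0,I)$ and has bounded moments. For every $\tau>0$ there is a polynomial $v$ in $K$ variables with $\EE|v-h_K|<\tau$ and
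\[
\limsup_{N\to\infty}\sup_{|F|\le1}\big|\EE_{\Delta^K}F-\EE_0[v(\zeta)F]\big|<\tau ,
\]
where $F$ ranges over functions of all the eigenvalues.
\end{lemma}

\begin{proof}
Let $W_i$ be the rows of $W$. For $i,j\le K$, put $Y_{ij}=(W_i\cdot W_j-N1_{\{i=j\}})/\sqrt N$. Under both $\Delta^K$ and $0$, the rows beyond $K$ are standard Gaussian and independent of the first $K$ rows. So the conditional law of $WW^T$ given $Y$ is the same in the two models.

\emph{Local limit theorem.} Let $\Gamma$ be the covariance of the first $K$ rows, and let $U$ be a symmetric $K\times K$ matrix. Then $\Tr(UY)$ has the law of $N^{-1/2}\sum_l\mu_l(g_l^2-1)$. Here the $g_l$ are independent standard normal variables, and the $\mu_l$ are the eigenvalues of $\Gamma^{1/2}(U\otimes I)\Gamma^{1/2}$.

By Eq.~(\ref{kappa}), $\max|\mu_l|=o(\sqrt N)$. The covariances of $Y$ converge, because $\Delta_m(i,j)\to\rho_m(i,j)$ and $|\Delta_m(i,j)|\lesssim|m|^{-\gamma}$. Hence $Y$ has a Gaussian limit. The limiting covariance of $(Y_{ii}/\sqrt2)_{i\le K}$ is the $K\times K$ corner of $I+\KK$. The inequality $\sum\mu_l^2\ge c^2N\|U\|_F^2$ gives $I+\KK\ge c^2I$.

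At least $N$ of the $|\mu_l|$ are at least $c\|U\|_{\rm op}$. Therefore
\[
|\EE e^{i\Tr(UY)}|\le(1+4c^2\|U\|_{\rm op}^2/N)^{-N/4}.
\]
This bound decreases in $N$ and is integrable in $U$ for large $N$. By Fourier inversion and Scheff\'e's lemma, the density of $Y$ converges in $L^1$. Let $q$ and $q_0$ be the limit densities in the two models. Polynomials are dense in $L^1(q_0)$, so there is a polynomial $V$ with $\int|q-Vq_0|<\tau$. The moments of $Y$ are bounded, and we obtain
\begin{equation}
\limsup_{N\to\infty}\sup_{|F|\le1}\big|\EE_{\Delta^K}F-\EE_0[V(Y)F]\big|<\tau .
\label{block}
\end{equation}

\emph{Off-diagonal entries.} Under $q_0$, the entries $Y_{ij}$ with $i\le j$ are independent, and those with $i<j$ are standard normal. The Hermite expansion of $V$ gives
\[
V=v(Y_{11}/\sqrt2,\dots,Y_{KK}/\sqrt2)+\sum_{i<j}\big(Y_{ij}V_{ij}-\partial_{ij}V_{ij}\big)
\]
with polynomials $v$ and $V_{ij}$. The first term is the conditional expectation of $V$ given the diagonal, so $\EE|v-h_K|<\tau$.

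It is enough to consider smooth $F$. The vector field $\mathcal X=\sigma_jW_j\cdot\nabla_{W_i}-\sigma_iW_i\cdot\nabla_{W_j}$ has zero divergence and annihilates $F$. Integration by parts for standard Gaussian $W$ gives
\[
\EE_0\big[F\,\mathcal XV_{ij}(Y)\big]=(\sigma_j-\sigma_i)\sqrt N\,\EE_0[F\,Y_{ij}V_{ij}(Y)] .
\]
Direct differentiation gives
\[
\mathcal XY_{kl}=(\sigma_j-\sigma_i)\sqrt N\,1_{\{\{k,l\}=\{i,j\}\}}+O(\sigma_1\|Y\|_F).
\]
Since $\lambda_i\ne\lambda_j$, we have $|\sigma_j-\sigma_i|\gtrsim\sigma_1$. Hence $\EE_0[F(Y_{ij}V_{ij}-\partial_{ij}V_{ij})]=O(N^{-1/2})$, uniformly in $F$. We may therefore replace $V$ by its first term in Eq.~(\ref{block}).

\emph{Diagonal entries.} Let $W$ be standard Gaussian. The $i$-th singular value of $\sigma^{1/2}W$ is $s_i=\sqrt{Lx_i}$. It is a Lipschitz function of $W$ with constant $\sqrt{\sigma_1}$, so $\zeta_i$ has bounded moments. It remains to show that $\zeta_i-Y_{ii}/\sqrt2\to0$ in probability.

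Fix $K'>K$. By Gordon's inequality, the rows of $\sigma^{1/2}W$ beyond $K'$ form a matrix whose expected operator norm is at most $\sqrt{N\sigma_{K'}}+\sqrt L$. After division by $\sqrt{N\sigma_1}$, this tends to zero as $N\to\infty$ and then $K'\to\infty$. The first $K'$ rows of $W/\sqrt N$ are asymptotically orthonormal, and the $\lambda_i$ are simple. So, for $i\le K$, the $i$-th left and right singular vectors of $\sigma^{1/2}W$ approach $e_i$ and $W_i/|W_i|$ in probability, up to a common sign.

It follows that the gradient of $s_i/\sqrt{\sigma_i}-|W_i|$ is bounded and tends to zero in probability. By the Poincar\'e inequality, the variance of this function tends to zero. Finally, $|W_i|-\EE_0|W_i|-Y_{ii}/2\to0$ in probability.
\end{proof}

\end{document}
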